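\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{parskip}
\usepackage[hidelinks]{hyperref}

\declaretheorem{theorem}
\declaretheorem{lemma}
\declaretheorem{assumption}
\declaretheorem[style=remark]{remark}

\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\N{\mathcal{N}}
\newcommand\Reg{\mathcal{R}}
\newcommand\Lag{\mathcal{L}}
\newcommand\pibar{\bar{\pi}}
\newcommand\pt{\tilde{p}}
\newcommand\ct{\tilde{c}}
\newcommand\dt{\tilde{d}}
\newcommand\ltil{\tilde{l}}
\newcommand\Vt{\tilde{V}}
\newcommand\one{\mathbf{1}}
\newcommand\kl{\mathrm{kl}}
\newcommand\AlgName{\textsc{OptAug-CMDP}}

\title{A Duality-Free Proof of Cancellation-Free Regret Bounds\\ in Constrained Markov Decision Processes}
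\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An agent learning in a constrained Markov decision process (CMDP) should not be allowed to offset an unsafe episode with an overly cautious one. Müller, Alatur, Ramponi and He proved that their augmented Lagrangian algorithm \AlgName{} has $\tilde O(\sqrt K)$ objective and constraint regret over $K$ episodes even when such cancellations are forbidden. Their proof tracks the optimal multipliers of a changing sequence of CMDPs and relies on a pre-training phase to keep these multipliers bounded.

We give a short proof of their theorem, for the same algorithm, confidence sets and step sizes, that uses no duality. It compares each iterate with a mixture of an optimal and a strictly feasible policy under the true transitions. The only external result needed is Hoeffding's inequality. The proof also shows that pre-training can be skipped and that linearly growing step sizes suffice.
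\end{abstract}


\section{Introduction}

Constrained Markov decision processes \citep[CMDPs,][]{altman} describe sequential decision problems in which one expected cost is to be minimized while several others must stay below given thresholds. When the model is unknown, a learner is judged by how its suboptimality and its constraint violations accumulate over $K$ episodes. If these errors are summed with their signs, a learner can score well by alternating between unsafe and needlessly conservative policies. \citet{efroni} drew attention to this \emph{cancellation of errors} and asked whether Lagrangian methods can control the \emph{strong} regret, which adds up positive parts only.

\citet{muller23} gave a positive answer for a dual method, \AlgName, which combines optimistic exploration with augmented Lagrangian updates. Their analysis attaches an optimistic CMDP to each episode. A separate statistical argument shows that all these CMDPs are strictly feasible after enough pre-training. Strong duality then supplies bounded optimal multipliers, and a one-step progress inequality controls the distance between the dual iterate and this moving target.

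None of these steps is needed. The policy update minimizes jointly over policies and plausible transitions, so its output can be compared with any policy under the \emph{true} transitions, where strict feasibility holds by assumption. Moreover, the multiplier $\lambda_k$ only tightens the thresholds by $\lambda_k/\eta_k$, where $\eta_k$ is the step size. Comparing with an optimal policy shows that this shift is small. Comparing with a slightly safer policy, which absorbs the shift and pays no penalty, then bounds the objective. This leads to the following contributions:
\begin{itemize}
    \item We prove the main theorem of \citet{muller23} with explicit constants, for a range of parameters that includes theirs (Theorem~\ref{thm:main}). The optimization analysis consists of one inequality, applied twice (Section~\ref{sec:opt}).
    \item We prove the statistical estimates from Hoeffding's inequality, without importing any regret or on-policy error bound (Section~\ref{sec:est}).
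    \item We show that \AlgName{} needs no access to a strictly feasible policy, which \citet{muller23} left open, and that much smaller step sizes are enough (Remarks~\ref{rmk:free} and~\ref{rmk:linear}).
\end{itemize}


\subsection{Related Work}

The closest work is that of \citet{muller23}, whose proof is, to our knowledge, the only earlier one of their theorem. We keep their split into estimation and optimization errors. The case $\theta=0$ of our Lemma~\ref{lem:compare}, and the idea of reading the violation off the dual update, appear in their Lemma~4. From there they adapt the duality-based analysis of \citet{xu}, and this is the part we replace. \citet{lu} also apply the standard augmented Lagrangian theory to CMDPs, but study last-iterate convergence on a fixed problem.

Later bounds on the strong regret concern other algorithms. In the tabular setting, \citet{muller24} obtain $\tilde O(K^{0.93})$ by regularization, and \citet{stradi} obtain $\tilde O(\sqrt K)$ by building on a learner for adversarial MDPs. Neither needs a known safe policy. Linear CMDPs are treated by \citet{ghosh}, \citet{peng} and \citet{zhou}. The arguments of \citet{ghosh} and \citet{zhou} are the nearest to ours, since they compare optimistic values with a feasible policy within each episode. Their algorithms search afresh for a scalar multiplier in every episode. \AlgName{} carries its multipliers from one model to the next, so these results do not cover it.

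The individual ingredients of our proof are known. Viewing multipliers as shifts of a quadratic penalty goes back to \citet{powell}; see also \citet[Chapter~4]{birgin}. Bounding their growth by comparison with a feasible point is a device from nonconvex optimization, used for example by \citet{grapiglia}. Mixing in a strictly feasible policy to meet tightened constraints is common in safe learning \citep[e.g.,][]{liu}. Our estimation bound is the usual value difference argument \citep{dann,efroni}, with visit counts handled by an exponential moment and Cauchy--Schwarz, as in \citet[Section~6.3]{zhou}. What we add is the observation that these elementary tools suffice for \AlgName.


\section{Background and Problem Formulation} \label{sec:background}

\textbf{Notation:} We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm and $\one$ for the all-ones vector. Inequalities between vectors and the positive part $[\cdot]_+$ are understood coordinatewise. Logarithms are natural, and $\tilde O$ hides polylogarithmic factors.

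The CMDP has $S$ states, $A$ actions, horizon $H$, initial state $s_1$ and $I$ constraints with thresholds $\alpha\in[0,H]^I$. Taking action $a$ in state $s$ at step $h$ reveals a next state with law $p_h(\cdot|s,a)$ and $I+1$ costs in $[0,1]$ with means $c_h(s,a)$ and $d_{i,h}(s,a)$, $i\in[I]$. Each visit to $(h,s,a)$ produces a fresh independent copy of this observation. The agent knows none of $p$, $c$, $d_i$. Let $\N$ be the largest support size among the distributions $p_h(\cdot|s,a)$.

Let $\Pi$ be the set of randomized Markov policies $\pi=(\pi_h(a|s))$. For a cost function $l$ and transitions $p'$, put
\[
    V^\pi(l,p') := \E\Big[\sum_{h=1}^H l_h(s_h,a_h) \;\Big|\; s_1,\pi,p'\Big].
\]
We fix a policy $\pi^*$ minimizing $V^\pi(c,p)$ subject to $V^\pi(d_i,p)\le\alpha_i$ for all $i\in[I]$.

\textbf{Occupancy measures:} Let $q^\pi_h(s,a)$ be the probability that $\pi$ visits $(s,a)$ at step $h$ under the true transitions. Then $V^\pi(l,p)=\sum_{h,s,a}q_h^\pi(s,a)\,l_h(s,a)$, and the set $\{q^\pi:\pi\in\Pi\}$ is convex (Appendix~\ref{app:occ}).

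\textbf{Problem formulation:} An agent that plays $\pi_1,\dots,\pi_K$ incurs the strong regrets
\[
    \Reg(K;c):=\sum_{k=1}^K\big[V^{\pi_k}(c,p)-V^{\pi^*}(c,p)\big]_+,
    \qquad
    \Reg(K;d):=\max_{i\in[I]}\sum_{k=1}^K\big[V^{\pi_k}(d_i,p)-\alpha_i\big]_+ .
\]


\section{Algorithm and Main Result} \label{sec:algo}

We recall the algorithm and the assumption of \citet{muller23}, both unchanged, and then state the regret bound.

\textbf{Optimistic estimates:} Fix $\delta\in(0,1)$ and set
\[
    L:=\log\frac{6SAH(I+1)K}{\delta},\qquad L_p:=\log\frac{6SAHK}{\delta},\qquad\text{so that } 1<L_p\le L .
\]
Let $n_{k,h}(s,a)$ be the number of visits to $(h,s,a)$ before episode $k$, or $1$ if there were none. Let $\bar c_k$, $\bar d_{i,k}$, $\bar p_k$ be the empirical costs and transition frequencies from those visits, or $0$ if there were none. Suppressing the argument $(h,s,a)$, define
\[
    \ct_k:=\bar c_k-\sqrt{\frac{L}{n_k}},\qquad
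    \dt_{i,k}:=\bar d_{i,k}-\sqrt{\frac{L}{n_k}},\qquad
    \beta_k(s'):=2\sqrt{\frac{\bar p_k(s')(1-\bar p_k(s'))L_p}{n_k}}+\frac{14L_p}{3n_k}.
\]
The optimistic costs take values in $[-\sqrt L,1]$. The set $B_k^p$ consists of all transition kernels $p'$ with $|p'(s')-\bar p_k(s')|\le\beta_k(s')$ for every $(h,s,a)$ and $s'$.

\textbf{Policy update:} Write $V^\pi(\dt_k,p')\in\R^I$ for the vector with entries $V^\pi(\dt_{i,k},p')$. Given a multiplier $\lambda_k$ and a step size $\eta_k>0$, the agent approximately minimizes
\[
    \Lag_k(\pi,p'):=V^\pi(\ct_k,p')+\frac1{2\eta_k}\big\|\big[\lambda_k+\eta_k\big(V^\pi(\dt_k,p')-\alpha\big)\big]_+\big\|^2 .
\]

\textbf{Pre-training phase:} The first $K'$ episodes are spent on a fixed safe policy.

\begin{assumption}[Strictly feasible policy] \label{ass:slater}
    The agent is given a policy $\pibar\in\Pi$ and its slack $\gamma:=\min_{i\in[I]}(\alpha_i-V^{\pibar}(d_i,p))$, and $\gamma\in(0,H]$.
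\end{assumption}

\begin{algorithm}[H]
\caption{\AlgName{} \citep{muller23}}
\begin{algorithmic}
    \STATE Play $\pi_k:=\pibar$ in episodes $k=1,\dots,K'$, and set $\lambda_{K'+1}:=0\in\R^I$.
    \FOR{$k=K'+1,\dots,K$}
        \STATE Find $(\pi_k,\pt_k)\in\Pi\times B_k^p$ with $\Lag_k(\pi_k,\pt_k)\le\min_{\Pi\times B_k^p}\Lag_k+\epsilon_k$.
        \STATE Set $\lambda_{k+1}:=[\lambda_k+\eta_k(V^{\pi_k}(\dt_k,\pt_k)-\alpha)]_+$.
        \STATE Play $\pi_k$.
    \ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{restatable}{theorem}{thmmain} \label{thm:main}
    Let Assumption~\ref{ass:slater} hold and let $\delta\in(0,1)$. Take any $K'\in\{0,\dots,K\}$, any nondecreasing step sizes with $\eta_{K'+j}\ge(j/\gamma)^2$, and any accuracies $0\le\epsilon_{K'+j}\le j^{-1/2}$. With probability at least $1-\delta$, \AlgName{} satisfies
    \begin{align*}
        \Reg(K;c)&\le 20L^{3/2}\sqrt{\N SAH^4K}+40L^{5/2}S^2AH^2+K'H,\\
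        \Reg(K;d)&\le 20L^{3/2}\sqrt{\N SAH^4K}+40L^{5/2}S^2AH^2 .
    \end{align*}
\end{restatable}

\textbf{Comparison with the original statement:} Theorem~1 of \citet{muller23} asserts that, for suitable $\eta_k$, $\epsilon_k$ and
\[
    K'=\tilde O\Big(\max\Big\{\frac{S^2AH^3}{(1-\nu)\gamma},\ \frac{\N SAH^4}{(1-\nu)^2\gamma^2}\Big\}\Big),
\]
both regrets are $\tilde O(\sqrt{\N SAH^4K}+S^2AH^3)$, with an extra $K'H$ for the objective. Here $\nu\in(0,1)$ is a parameter of their pre-training phase. Theorem~\ref{thm:main} implies this, since it allows every $K'$, and it saves a factor $H$ in the second term. It also covers their specific schedule $\eta_{K'+j}=((2+3j)\sigma)^{2.5}$ and $\epsilon_k=1/(2\eta_k)$, because $\sigma:=H/(\nu\gamma)\ge\max\{1,1/\gamma\}$. With $K'=0$, the policy $\pibar$ is never played and only has to exist.

\textbf{Solving the inner problem:} The theorem holds for any solver that reaches accuracy $\epsilon_k$. The Frank--Wolfe solver of \citet[Proposition~1]{muller23} makes a number of dynamic programming calls proportional to $\eta_k/\epsilon_k$. In episode $K'+j$, this ratio grows like $j^5$ under their schedule. Theorem~\ref{thm:main} permits $j^{5/2}$, and Remark~\ref{rmk:linear} permits $j^{3/2}$.


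\section{Outline of the Regret Analysis} \label{sec:regret}

The proof consists of four lemmas, which we state here and prove in Appendix~\ref{app:regret}. Let the \emph{success event} $G$ be the event that
\begin{equation} \label{eq:conf}
    |\bar c_k-c|\le\sqrt{L/n_k},\qquad |\bar d_{i,k}-d_i|\le\sqrt{L/n_k},\qquad p\in B_k^p
\end{equation}
for all $k\in[K]$, $i\in[I]$ and $(h,s,a)$, and that
\begin{equation} \label{eq:counts}
    \sum_{k=1}^K\sum_{h,s,a}\frac{q_h^{\pi_k}(s,a)}{n_{k,h}(s,a)}\le 4SAHL .
\end{equation}
In particular, on $G$ the costs are optimistic: $\ct_k\le c$ and $\dt_{i,k}\le d_i$.

\begin{restatable}[Success event]{lemma}{lemsuccess} \label{lem:success}
    The event $G$ has probability at least $1-\delta$.
\end{restatable}

For $k>K'$, define the \emph{optimization errors}
\[
    e_k:=V^{\pi_k}(\ct_k,\pt_k)-V^{\pi^*}(c,p),\qquad g_{i,k}:=V^{\pi_k}(\dt_{i,k},\pt_k)-\alpha_i .
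\]
A pre-training episode adds at most $H$ to the objective regret and nothing to the constraint regret. Since $[x+y]_+\le|x|+[y]_+$, we get
\begin{equation} \label{eq:split}
\begin{aligned}
    \Reg(K;c)&\le K'H+\sum_{k>K'}\big|V^{\pi_k}(c,p)-V^{\pi_k}(\ct_k,\pt_k)\big|+\sum_{k>K'}[e_k]_+,\\
    \Reg(K;d)&\le\max_{i\in[I]}\Big(\sum_{k>K'}\big|V^{\pi_k}(d_i,p)-V^{\pi_k}(\dt_{i,k},\pt_k)\big|+\sum_{k>K'}[g_{i,k}]_+\Big).
\end{aligned}
\end{equation}


\subsection{Estimation Errors} \label{sec:est}

The first sum in each line of \eqref{eq:split} is governed by the confidence widths along the played policies, which \eqref{eq:counts} controls.

\begin{restatable}[Estimation errors]{lemma}{lemest} \label{lem:est}
    On $G$, for $(l,\ltil_k)=(c,\ct_k)$ and for each $(l,\ltil_k)=(d_i,\dt_{i,k})$,
    \[
        \sum_{k>K'}\big|V^{\pi_k}(l,p)-V^{\pi_k}(\ltil_k,\pt_k)\big|\le 12L^{3/2}\sqrt{\N SAH^4K}+40L^{5/2}S^2AH^2 .
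    \]
\end{restatable}


\subsection{Optimization Errors} \label{sec:opt}

Mixing a fraction $\theta$ of $\pibar$ into $\pi^*$ costs at most $\theta H$ and creates slack $\theta\gamma$ in every constraint. Testing $\Lag_k$ at this mixture and the true transitions gives the inequality on which the analysis rests.

\begin{restatable}[Comparison]{lemma}{lemcompare} \label{lem:compare}
    On $G$, for all $k>K'$ and $\theta\in[0,1]$,
    \[
        e_k+\frac{\|\lambda_{k+1}\|^2}{2\eta_k}\le\epsilon_k+\theta H+\frac{\|[\lambda_k-\eta_k\theta\gamma\one]_+\|^2}{2\eta_k}.
    \]
\end{restatable}

Because $e_k$ is bounded below, the choice $\theta=0$ limits the growth of the multipliers, and hence the violations. Choosing $\theta$ just large enough to make the last term vanish then bounds $e_k$ from above.

\begin{restatable}[Optimization errors]{lemma}{lemopt} \label{lem:opt}
    Let $(\eta_k)$ be nondecreasing and $\epsilon_k\in[0,1]$. Put $M:=8H\sqrt L$ and $r_k:=\sqrt{M(k-K')/\eta_k}$. On $G$, for all $k>K'$ and $i\in[I]$,
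    \[
        g_{i,k}\le r_k,\qquad e_k\le\epsilon_k+\frac{H}{\gamma}\,r_k .
    \]
\end{restatable}

These bounds hold in every single episode, so no cancellation is involved. Under the hypotheses of Theorem~\ref{thm:main}, both decay like $(k-K')^{-1/2}$, and summing them finishes the proof (Appendix~\ref{app:main}).


\section{Conclusion}

The strong regret bound for \AlgName{} follows from comparing function values within each episode. No optimal multiplier enters the argument, and for this reason the pre-training phase becomes unnecessary. Strict feasibility is used only to bound the objective error. Our proof does rely on growing step sizes, and it does not decide whether a step size independent of $K$ and of the episode gives the same regret.


\appendix

\section{Background}

\subsection{Convexity of Occupancy Measures} \label{app:occ}

We recall the classical argument \citep{altman}. Every occupancy measure, and hence every convex combination $q$ of occupancy measures, satisfies
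\[
    \sum_a q_1(s,a)=1_{\{s=s_1\}},\qquad \sum_a q_{h+1}(s,a)=\sum_{s',a'}q_h(s',a')\,p_h(s|s',a').
\]
Let $\pi_h(a|s):=q_h(s,a)/\sum_{a'}q_h(s,a')$, with $\pi_h(\cdot|s)$ arbitrary if the denominator vanishes. Then $q_1^\pi=q_1$. If $q_h^\pi=q_h$, the second equation shows that $q^\pi_{h+1}$ and $q_{h+1}$ have the same state marginal, so they agree by the definition of $\pi$. Thus $q=q^\pi$.

\subsection{Hoeffding's Inequality}

Let $u$ be the average of $n$ i.i.d.\ random variables in $[0,1]$ with mean $\mu$, and let $\kl(u,\mu):=u\log\frac u\mu+(1-u)\log\frac{1-u}{1-\mu}$. Theorem~1 of \citet{hoeffding}, applied to both tails, states that $P[n\,\kl(u,\mu)>x]\le2e^{-x}$ for all $x>0$. We use a standard consequence: with probability at least $1-2e^{-x}$,
\begin{equation} \label{eq:hoeffding}
    |u-\mu|\le\min\Big\{\sqrt{\frac{x}{2n}},\ \sqrt{\frac{2xu(1-u)}{n}}+\frac{2x}{n}\Big\}.
\end{equation}
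This is trivial for $\mu\in\{0,1\}$. Otherwise $\kl(u,\mu)=\int_u^\mu\frac{t-u}{t(1-t)}\,dt$, and between $u$ and $\mu$ we have $t(1-t)\le v:=\min\{1/4,\ u(1-u)+|u-\mu|\}$. So $n\,\kl(u,\mu)\le x$ implies $(u-\mu)^2\le2xv/n$. Now \eqref{eq:hoeffding} follows because $y^2\le a+by$ implies $y\le\sqrt a+b$ for $a,b\ge0$.


\section{Omitted Proofs for Section~\ref{sec:algo}} \label{app:main}

\thmmain*

\begin{proof}
    By Lemma~\ref{lem:success}, it suffices to work on $G$. For $k=K'+j$ we have $r_k\le\gamma\sqrt{M/j}$. As $\gamma\le H$, Lemma~\ref{lem:opt} bounds both $[e_k]_+$ and $[g_{i,k}]_+$ by $(1+H\sqrt M)/\sqrt j$. The sum over $j$ is at most
    \[
        2(1+H\sqrt M)\sqrt K\le 8L^{1/4}\sqrt{H^3K}\le 8L^{3/2}\sqrt{\N SAH^4K}.
    \]
    Insert this and Lemma~\ref{lem:est} into \eqref{eq:split}.
\end{proof}

\begin{remark}[Unknown slack] \label{rmk:free}
    The choice $K'=0$, $\eta_k=k^3$, $\epsilon_k=k^{-1/2}$ uses neither $\pibar$ nor $\gamma$. It gives $r_k=\sqrt M/k$ in Lemma~\ref{lem:opt}. Summing as above yields the bounds of Theorem~\ref{thm:main} with $K'H$ replaced by $H\sqrt M(1+\log K)/\gamma=\tilde O(H^{3/2}/\gamma)$.
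\end{remark}


\section{Omitted Proofs for Section~\ref{sec:regret}} \label{app:regret}

\subsection{Success Event}

\lemsuccess*

\begin{proof}
    At unvisited triples $(h,s,a)$, \eqref{eq:conf} holds because all widths exceed $1$. For the others, we may draw $K$ i.i.d.\ observations per triple in advance and reveal one at each visit. Apply \eqref{eq:hoeffding} to the first $n$ of them, for every $n\in[K]$, with $x=2L$ for each cost and $x=2L_p$ for the indicator of each next state. The resulting deviations are within the widths in \eqref{eq:conf}. Hence \eqref{eq:conf} fails with probability at most
    \[
        2SAH(I+1)K\,e^{-2L}+2S^2AHK\,e^{-2L_p}\le\frac{\delta}{18}+\frac{\delta}{18}<\frac\delta2 .
    \]

    For \eqref{eq:counts}, let $(s_h^k,a_h^k)_{h\in[H]}$ be the trajectory of episode $k$ and put
    \[
        X_k:=\frac1H\sum_{h=1}^H\frac1{n_{k,h}(s_h^k,a_h^k)}\in[0,1].
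    \]
    Let $\E_k$ denote expectation given everything up to the choice of $\pi_k$. The left side of \eqref{eq:counts} equals $H\sum_k\E_kX_k$. Successive visits to one triple contribute $1,1,\frac12,\frac13,\dots$ to $H\sum_kX_k$, so $\sum_kX_k\le SA(2+\log K)$. Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\E_ke^{-X_k}\le e^{-\E_kX_k/2}$, and the tower rule gives $\E\exp\big(\sum_k(\frac12\E_kX_k-X_k)\big)\le1$. By Markov's inequality, with probability at least $1-\delta/2$,
    \[
        \sum_k\E_kX_k\le2\sum_kX_k+2\log\frac2\delta\le2SA\Big(2+\log\frac{2K}{\delta}\Big)\le4SAL . \qedhere
    \]
\end{proof}


\subsection{Estimation Errors}

\lemest*

\begin{proof}
    Fix $k>K'$. Let $\Vt_h(s)$ be the cost-to-go of $\pi_k$ from state $s$ at step $h$ in the model $(\ltil_k,\pt_k)$, with $\Vt_{H+1}=0$. Then $|\Vt_h|\le H\sqrt L$. Telescoping along a trajectory of $\pi_k$ under $p$, and then using the Bellman equation for $\Vt_h$, gives
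    \begin{align*}
        V^{\pi_k}(l,p)-V^{\pi_k}(\ltil_k,\pt_k)
        &=\E\Big[\sum_{h=1}^H \big(l_h(s_h,a_h)+\Vt_{h+1}(s_{h+1})-\Vt_h(s_h)\big)\;\Big|\;s_1,\pi_k,p\Big]\\
        &=\sum_{h,s,a}q_h^{\pi_k}(s,a)\Big(l-\ltil_k+\sum_{s'}\big(p(s')-\pt_k(s')\big)\Vt_{h+1}(s')\Big),
    \end{align*}
    where the last bracket is evaluated at $(h,s,a)$.

    By \eqref{eq:conf}, $|l-\ltil_k|\le2\sqrt{L/n_k}$. Only transitions of positive probability are observed, so $\bar p_k(\cdot)$ has at most $\N$ nonzero entries and $\sum_{s'}\sqrt{\bar p_k(s')}\le\sqrt\N$. Since $p$ and $\pt_k$ both lie in $B_k^p$,
    \[
        \sum_{s'}|p(s')-\pt_k(s')|\le2\sum_{s'}\beta_k(s')\le4\sqrt{\frac{\N L}{n_k}}+\frac{10SL}{n_k}.
    \]
    The bracket is therefore at most $6HL\sqrt{\N/n_k}+10HSL^{3/2}/n_k$ in absolute value.

    It remains to sum over $k,h,s,a$ with the weights $q^{\pi_k}_h(s,a)$, whose total is at most $KH$. By \eqref{eq:counts}, the weighted sum of $1/n_k$ is at most $4SAHL$. By Cauchy--Schwarz, the weighted sum of $1/\sqrt{n_k}$ is then at most $\sqrt{KH\cdot4SAHL}$. Substituting these two bounds proves the claim.
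\end{proof}


\subsection{Optimization Errors}

\lemcompare*

\begin{proof}
    By Appendix~\ref{app:occ}, some $\pi\in\Pi$ has $q^\pi=(1-\theta)q^{\pi^*}+\theta q^{\pibar}$. Optimism and linearity in $q^\pi$ give
    \[
        V^\pi(\ct_k,p)\le V^\pi(c,p)\le V^{\pi^*}(c,p)+\theta H,\qquad
        V^\pi(\dt_{i,k},p)\le V^\pi(d_i,p)\le\alpha_i-\theta\gamma .
    \]
    We now use, in this order, the dual update, the fact that $p\in B_k^p$, and the coordinatewise monotonicity of $\|[\cdot]_+\|^2$:
    \begin{align*}
        V^{\pi_k}(\ct_k,\pt_k)+\frac{\|\lambda_{k+1}\|^2}{2\eta_k}
        &=\Lag_k(\pi_k,\pt_k)\le\epsilon_k+\Lag_k(\pi,p)\\
        &\le\epsilon_k+V^{\pi^*}(c,p)+\theta H+\frac{\|[\lambda_k-\eta_k\theta\gamma\one]_+\|^2}{2\eta_k}. \qedhere
    \end{align*}
\end{proof}

\lemopt*

\begin{proof}
    Since $\ct_k$ takes values in $[-\sqrt L,1]$ and $c$ in $[0,1]$, we have $-2H\sqrt L\le e_k\le H$. Lemma~\ref{lem:compare} with $\theta=0$ thus gives
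    \[
        \|\lambda_{k+1}\|^2\le\|\lambda_k\|^2+2\eta_k(\epsilon_k-e_k)\le\|\lambda_k\|^2+M\eta_k .
    \]
    As $\lambda_{K'+1}=0$ and the step sizes are nondecreasing, it follows that
    \begin{equation} \label{eq:shift}
        \max\{\|\lambda_k\|,\|\lambda_{k+1}\|\}\le\sqrt{M(k-K')\eta_k}=\eta_kr_k .
    \end{equation}
    The dual update and $\lambda_k\ge0$ imply $\eta_kg_{i,k}\le\lambda_{k+1}(i)\le\eta_kr_k$, which is the first claim.

    If $r_k>\gamma$, the second claim follows from $e_k\le H$. Otherwise apply Lemma~\ref{lem:compare} with $\theta=r_k/\gamma$. Its last term vanishes by \eqref{eq:shift}, and we obtain $e_k\le\epsilon_k+Hr_k/\gamma$.
\end{proof}

\begin{remark}[Linear step sizes] \label{rmk:linear}
    Theorem~\ref{thm:main} also holds for $\eta_{K'+j}=Mj/\gamma^2$. Suppose $\|\lambda_k\|^2\le M\eta_k$, as is the case for $k=K'+1$. Then $\|\lambda_k\|\le\eta_k\gamma$, so Lemma~\ref{lem:compare} with $\theta=1$ gives
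    \[
        \|\lambda_{k+1}\|^2\le2\eta_k(\epsilon_k+H-e_k)\le M\eta_k\le M\eta_{k+1}.
    \]
    By induction, both norms in \eqref{eq:shift} are at most $\sqrt{M\eta_k}=\eta_k\gamma/\sqrt j$ for every $k=K'+j$. The rest of the proof of Lemma~\ref{lem:opt} therefore applies with $r_k$ replaced by $\gamma/\sqrt j$, and the proof of Theorem~\ref{thm:main} is unchanged.
\end{remark}

\end{document}
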